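# On the Stable Identification of the Exponent of a Class of Non-Newtonian Fluids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider steady incompressible flows with extra stress $(1+|D\mathbf y|)^{\alpha(x)-2}D\mathbf y$ in a smooth bounded three-dimensional domain. The fluid is driven by small combinations of $N$ fixed forces, drawn from a Gaussian law and supported in an arbitrarily small ball. Only the power spent is observed. For $N=6$ we prove that, almost surely, the power determines every Hölder continuous exponent in the whole domain. Under an a priori Hölder bound, the determination is Hölder stable on compact subsets. For $N\le5$, almost surely, sufficiently small controls give at best logarithmic stability.

## 1 Introduction

This paper asks how many actuators are needed to identify an electro-rheological fluid from the power spent in stirring it. The flow is governed by

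$$
\begin{cases}
-\operatorname{div}S(D\mathbf y)+\mathbf y\cdot\nabla\mathbf y+\nabla p=\mathbf u&\text{in }\Omega,\\
\operatorname{div}\mathbf y=0&\text{in }\Omega,\\
\mathbf y=0&\text{on }\partial\Omega,
\end{cases}\tag{1}
$$

with

$$S(\eta)=(1+|\eta|)^{\alpha(x)-2}\eta .$$

Here $\mathbf y$ is the velocity, $D\mathbf y$ its symmetric gradient (the strain rate), $p$ the pressure and $\mathbf u$ the control. The domain $\Omega\subset\mathbb R^3$ is bounded, connected and of class $C^\infty$.

For the model we refer to [16]. Crispo and Grisanti [7] constructed $C^{1,\gamma}$ solutions for small forces, and Guerra, Tiago and Sequeira [11] took these as the states of a distributed optimal control problem. In both works $\alpha$ is given.

Suppose instead that $\alpha$ is unknown. Fix an open ball $\omega$ with $\bar\omega\subset\Omega$, and smooth forces $\mathbf f_1,\dots,\mathbf f_N$ supported in $\bar\omega$, called *actuators*. For small $c\in\mathbb R^N$ we apply $\mathbf u_c=\sum c_i\mathbf f_i$ and record one number, the power

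$$P_\alpha(c)=\int_\Omega\mathbf u_c\cdot\mathbf y_c\,dx,$$

where $\mathbf y_c$ is the small solution of (1). *For which $N$ does $P_\alpha$ determine $\alpha$ with Hölder stability?*

For generic actuators, small controls and stability in the interior, the threshold is $N=6$. A traceless strain rate has five components, so six Stokes flows can be combined into one whose strain rate vanishes at a chosen point. The tensor $S$ is not twice differentiable at $\eta=0$ unless $\alpha=2$. The chosen point therefore leaves a singularity in the cubic part of $P_\alpha$, from which we read the exponent there. The main obstacle is that the strain rate in general also vanishes at points of the wall. We show that these points contribute nothing to leading order.

The recovery of a variable exponent was studied by Brander and Siltakoski [3] for the one-dimensional $p(x)$-Laplacian, where it is possible only up to rearrangement. Li and Wang [13] determined a Newtonian viscosity from boundary data. Closest to our problem are the works of Cârstea and Kar [5] and Cârstea and Zimmermann [6]. They recover the coefficient of a power-type term in a scalar equation from the full Dirichlet-to-Neumann map, and we use a small-amplitude expansion as they do. Salo and Tzou [17] showed that one scalar output suffices for a semilinear equation, with an infinite-dimensional space of inputs. Hölder stability is known for nonlinear terms independent of $x$ [12] and for finite-dimensional unknowns [4], but it fails for general coefficients of linear equations [14]. In our result the unknown is an arbitrary Hölder function, the inputs are localized and six-dimensional, and the output is scalar. To our knowledge, even uniqueness had not been proved for (1).

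The principle that $L^p$ norms of linear combinations determine a joint distribution, when $p$ is not an even integer, is due to Plotkin and Rudin (see [15]). It motivates our approach, although we do not use their theorem. Alberti [1] combined random inputs with Runge approximation in order to avoid critical points, whereas we produce them. Our instability proof follows the idea of Mandache [14], with the Borsuk–Ulam theorem used as in [8].

Section 2 collects notation and facts on the Stokes system. Section 3 expands the power and computes the singularity of its cubic part. Section 4 states and proves the main results.

## 2 Notation and classical results

We write $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$, $\|\cdot\|_q$ and $\|\cdot\|_{k,q}$ for the Lebesgue and Sobolev norms, and $\mathcal D$ for spaces of test functions. The divergence free fields of $\mathbf W^{1,2}_0(\Omega)$ form the space $\mathbf V_2$, and $\mathcal W=\mathbf V_2\cap C^\infty(\bar\Omega)$. We set $d(x)=\operatorname{dist}(x,\partial\Omega)$ and denote by $\mathbf n$ the inner unit normal.

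Let $\mathbb S$ be the five-dimensional space of traceless symmetric $3\times3$ matrices. For $x\in\partial\Omega$, let $\Pi_x$ be the orthogonal projection of $\mathbb S$ onto the plane

$$\mathbb S_x=\{\operatorname{sym}(\tau\otimes\mathbf n):\ \tau\perp\mathbf n(x)\}.$$

We fix $\gamma\in(0,1)$ and $\Lambda>0$. The admissible exponents are

$$\mathcal A=\{\alpha\in C^{0,\gamma}(\bar\Omega):\ \alpha>1,\ \|\alpha-2\|_{C^{0,\gamma}}\le\Lambda\}.$$

Given a force $\mathbf f$, the Stokes flow $\mathbf v_{\mathbf f}\in\mathbf V_2$ is defined by $(D\mathbf v_{\mathbf f},D\varphi)=(\mathbf f,\varphi)$ for all $\varphi\in\mathbf V_2$. We abbreviate $\mathbf v_{\mathbf u_c}$ to $\mathbf v_c$. These flows do not depend on $\alpha$.

**Lemma 1.** *For $k\ge0$ and $2\le q<\infty$ we have $\|\mathbf v_{\mathbf f}\|_{k+2,q}\le C\|\mathbf f\|_{k,q}$. If $x\in\bar\Omega$ and $\mathbf f=0$ in $\Omega\cap B(x,\rho)$, then*

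$$\|\mathbf v_{\mathbf f}\|_{C^2(\bar\Omega\cap B(x,\rho/2))}\le C(\rho)\|\mathbf f\|_2 .$$

*Proof.* See [9, Chapter IV]. ∎

**Lemma 2.** *For a symmetric tensor field $\Sigma$, define $\mathcal T\Sigma\in\mathbf V_2$ by $(D\mathcal T\Sigma,D\varphi)=(\Sigma,D\varphi)$ for all $\varphi\in\mathbf V_2$. Then $\mathcal T$ is bounded from $C^{0,\gamma}(\bar\Omega)$ to $C^{1,\gamma}(\bar\Omega)$.*

*Proof.* This is the Schauder estimate for the Stokes system; see [10]. ∎

We also need the structure of the strain rate at the wall.

**Lemma 3.** *Let $x\in\partial\Omega$ and let $\theta$ be a unit tangent vector at $x$. Then $D\mathbf z(x)\in\mathbb S_x$ for all $\mathbf z\in\mathcal W$. The maps*

$$\mathbf z\mapsto D\mathbf z(x)+(I-\Pi_x)\partial_{\mathbf n}D\mathbf z(x)\in\mathbb S,\qquad \mathbf z\mapsto\big(D\mathbf z(x),\Pi_x\partial_\theta D\mathbf z(x)\big)\in\mathbb S_x^2$$

*are onto, even when restricted to fields of $\mathcal W$ supported near $x$.*

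*Proof.* On $\partial\Omega$ we have $\nabla\mathbf z=\tau\otimes\mathbf n$ with $\tau=\partial_{\mathbf n}\mathbf z$, and $\tau\cdot\mathbf n=\operatorname{div}\mathbf z=0$. Every smooth tangent field $\tau$ supported near $x$ occurs in this way: take $\mathbf z=\operatorname{curl}(d^2\psi/2)$, where $\psi$ extends $\tau\times\mathbf n$ and is supported near $x$. Thus $D\mathbf z(x)$ can be any element of $\mathbb S_x$.

Now take $\tau(x)=0$. The differential $A$ of $\tau$ at $x$ can be any endomorphism of the tangent plane, and $\partial_{\theta'}\nabla\mathbf z(x)=A\theta'\otimes\mathbf n$ for every tangent $\theta'$. Hence $\partial_\theta D\mathbf z(x)$ can be any element of $\mathbb S_x$. By the symmetry of second derivatives, the tangential block of $\partial_{\mathbf n}D\mathbf z(x)$ is $\operatorname{sym}A$. An element of $\mathbb S_x^\perp$ is determined by its tangential block, so the first map is onto as well. ∎

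## 3 Properties of the power

A $C^{1,\gamma}$ solution of (1) is a field $\mathbf y\in\mathbf V_2\cap C^{1,\gamma}(\bar\Omega)$ such that

$$(S(D\mathbf y),D\varphi)+(\mathbf y\cdot\nabla\mathbf y,\varphi)=(\mathbf u,\varphi)\quad\text{for all }\varphi\in\mathbf V_2 .$$

**Proposition 1.** *Fix the actuators. There are $\rho_0,r_0\in(0,1)$ such that, for $\alpha\in\mathcal A$ and $|c|\le r_0$, system (1) with $\mathbf u=\mathbf u_c$ has exactly one solution with $\|\mathbf y_c\|_{C^{1,\gamma}}\le\rho_0$. Uniformly in $\alpha\in\mathcal A$,*

$$P_\alpha(c)=\|D\mathbf v_c\|_2^2-\int_\Omega(\alpha-2)|D\mathbf v_c|^3\,dx+O(|c|^4).\tag{2}$$

*Proof.* Put $a=\alpha-2$ and $R(x,\eta)=((1+|\eta|)^{a(x)}-1)\eta$. The system is equivalent to

$$\mathbf y=\mathbf v_c+\mathcal T\big(\mathbf y\otimes\mathbf y-R(\cdot,D\mathbf y)\big).\tag{3}$$

The derivative

$$\partial_\eta R=((1+|\eta|)^a-1)I+a(1+|\eta|)^{a-1}\frac{\eta\otimes\eta}{|\eta|}$$

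vanishes at $\eta=0$. For $|\eta|,|\eta'|\le\rho\le1$ it satisfies

$$|\partial_\eta R(x,\eta)-\partial_\eta R(x',\eta')|\le C\big(|\eta-\eta'|+\rho|x-x'|^\gamma\big).$$

Integrating $\partial_\eta R$ along segments and using Lemma 2, we see that the right-hand side of (3) has Lipschitz constant at most $C\rho$ on the ball of radius $\rho$ of $C^{1,\gamma}$. The contraction principle gives the first assertion, together with $\|\mathbf y_c-\mathbf v_c\|_{C^{1,\gamma}}\le C|c|^2$.

Testing the Stokes system with $\mathbf y_c$ and (1) with $\mathbf v_c$, we find

$$P_\alpha(c)=(D\mathbf v_c,D\mathbf y_c)=\|D\mathbf v_c\|_2^2-(R(\cdot,D\mathbf y_c),D\mathbf v_c)-(\mathbf y_c\cdot\nabla\mathbf y_c,\mathbf v_c).$$

Since $R=a|\eta|\eta+O(|\eta|^3)$ and $(\mathbf v_c\cdot\nabla\mathbf v_c,\mathbf v_c)=0$, this proves (2). ∎

We extract the singularity of the cubic term by a seventh difference. Set

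$$\mu_j=(-1)^{7-j}\binom7j\quad(0\le j\le7),\qquad\mu_*=\sum_{j=1}^7\mu_j\,j^6\log j .$$

The weights $\mu_j$ annihilate polynomials of degree at most six. Moreover $\mu_*>0$, because the seventh derivative of $t^6\log t$ is $720/t$.

For $x_0\in\Omega$ and $0<\sigma\le1$, we consider strain rates $E$ with the following properties.

**A1.** $E(x_0)=0$, and $|E(x)|\ge\sigma\,d(x)\,|x-x_0|$ for all $x\in\Omega$.

**A2.** $|E(x)|+|\partial_\theta E(x)|\ge\sigma$ for all $x\in\partial\Omega$ and all unit tangent vectors $\theta$ at $x$.

**Proposition 2.** *Let $K\subset\Omega$ be compact and $x_0\in K$. Let $E=D\mathbf v$ and $W=D\mathbf w$, with $\mathbf v,\mathbf w\in\mathcal W$, have $C^2$ norms at most $H$. Assume that $E$ satisfies A1 and A2, and that $W(x_0)$ is orthogonal to the range of $L=\nabla E(x_0):\mathbb R^3\to\mathbb S$. Put*

$$\kappa=\frac{\pi\mu_*}{4}\,\frac{|W(x_0)|^6}{\sqrt{\det L^TL}} .\tag{4}$$

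*Then, for $a\in C^{0,\gamma}(\bar\Omega)$ and $0<h\le1$,*

$$\Big|h^{-6}\sum_{j=0}^7\mu_j\int_\Omega a\,|E+jhW|^3dx-\kappa\,a(x_0)\Big|\le C\sigma^{-16}h^\gamma\|a\|_{C^{0,\gamma}},\tag{5}$$

*where $C$ depends only on $\Omega,K,H,\gamma$.*

*Proof.* We may assume $\|a\|_{C^{0,\gamma}}\le1$.

*Step 1. The zeros of $E$.* Let $Z$ be the zero set of $E$ in $\bar\Omega$, and put $L_z=\nabla E(z)$ for $z\in Z$. By A1, $Z\setminus\{x_0\}\subset\partial\Omega$. We claim that

$$|L_zX|\ge s|X|\quad\text{for all }X\in\mathbb R^3,\qquad s=C^{-1}\sigma^2\le1 .$$

For $z=x_0$ this follows directly from A1. If $z\in\partial\Omega$, then A1 along rays entering $\Omega$ gives $\sigma|X\cdot\mathbf n|\le C|L_zX|$. For the tangential part $X'$ of $X$, A2 gives

$$\sigma|X'|\le|L_zX'|\le|L_zX|+C|X\cdot\mathbf n|.$$

The claim follows.

Let $\varrho$ be a sufficiently small constant multiple of $s$. Then $B(x_0,\varrho)\subset\Omega$ and, for $z\in Z$ and $x\in\bar\Omega$,

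$$|E(x)-L_z(x-z)|\le C|x-z|^2\le\tfrac s2|x-z|\qquad\text{if }|x-z|\le2\varrho .\tag{6}$$

Thus the balls $B(z,\varrho)$, $z\in Z$, are disjoint, and $\#Z\le C\varrho^{-2}\le C\sigma^{-4}$.

*Step 2. Outside these balls, $|E|\ge C^{-1}\sigma^4$.* First let $x'\in\partial\Omega$ satisfy $|E(x')|\le\varepsilon_1\sigma^3$, with $\varepsilon_1$ a small constant. Write $\partial\Omega$ near $x'$ as a graph over its tangent plane, and choose a smooth orthonormal frame of $\mathbb S_x$. By Lemma 3, $E|_{\partial\Omega}$ becomes a map $g$ from a planar disc to $\mathbb R^2$, with bounded $C^2$ norm. By A2, $\|\nabla g(0)^{-1}\|\le2/\sigma$. Hence $t\mapsto t-\nabla g(0)^{-1}g(t)$ is a contraction of the closed disc of radius $4\varepsilon_1\sigma^2$. So $E$ has a zero within $\varrho/2$ of $x'$.

Now suppose that $x$ lies outside the balls and $|E(x)|\le\varepsilon_2\sigma^4$. Since $|x-x_0|\ge\varrho$, A1 gives $d(x)\le C\varepsilon_2\sigma$. For small $\varepsilon_2$ this implies $|x-x_0|\ge d(x_0)/2$, and then A1 gives $d(x)\le C\varepsilon_2\sigma^3$. The nearest boundary point $x'$ therefore satisfies $|E(x')|\le C\varepsilon_2\sigma^3$. If $\varepsilon_2$ is small enough, we obtain $\operatorname{dist}(x,Z)<\varrho$, a contradiction.

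*Step 3. Localization.* Let $k(\eta,\zeta)=\sum_j\mu_j|\eta+j\zeta|^3$. For bounded $\zeta$ and large $\eta$, this is an average of seventh derivatives of $|\cdot|^3$ in the direction $\zeta$. Hence, for $|\zeta|\le H$,

$$|k|+|\partial_\zeta k|+(1+|\eta|)|\partial_\eta k|\le C(1+|\eta|)^{-4}.\tag{7}$$

The first term in (5) equals $h^{-3}\int_\Omega a\,k(E/h,W)\,dx$. By Step 2, the complement of the balls contributes at most $C\sigma^{-16}h$.

In $B(z,\varrho)$ we substitute $x=z+hX$. This ball contributes

$$\int_{\Omega_h}a(x)\,k\big(E(x)/h,W(x)\big)\,dX,\qquad\Omega_h=\{|X|<\varrho/h:\ z+hX\in\Omega\}.$$

We compare this integral with $a(z)I_z$, where

$$I_z=\int_{\mathcal H_z}k(L_zX,W(z))\,dX,$$

with $\mathcal H_{x_0}=\mathbb R^3$ and $\mathcal H_z=\{X\cdot\mathbf n(z)>0\}$ for $z\in\partial\Omega$. By (6) and (7), the two integrands differ on $\Omega_h$ by at most

$$\frac{C(h|X|)^\gamma}{(1+s|X|)^4}+\frac{Ch|X|^2}{(1+s|X|)^5}\le\frac{Cs^{-1}(h|X|)^\gamma}{(1+s|X|)^4}.$$

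Since $\partial\Omega$ is smooth, the symmetric difference of $\Omega_h$ and $\mathcal H_z$ occupies a fraction at most $C\min(1,ht/\varrho)\le Cs^{-1}(ht)^\gamma$ of the sphere $|X|=t$. As $\gamma<1$, the total error for one ball is at most

$$Cs^{-1}h^\gamma\int_{\mathbb R^3}\frac{|X|^\gamma}{(1+s|X|)^4}\,dX\le Cs^{-5}h^\gamma .$$

Summing over $Z$ gives at most $C\sigma^{-14}h^\gamma$. It remains to compute the integrals $I_z$.

*Step 4. If $z\in\partial\Omega$, then $I_z=0$.* Differentiating $E(x)=\Pi_xE(x)$ along the wall at the zero $z$, we see that $L_z$ maps the tangent plane into $\mathbb S_z$. This map is injective, hence onto. By Lemma 3, $W(z)=L_zX_0$ for some tangent vector $X_0$. Therefore

$$k(L_zX,W(z))=\psi(X+X_0)-\psi(X),$$

where $\psi$ is the sixth difference of $X\mapsto|L_zX|^3$ with step $X_0$. The function $\psi$ is continuous and $O(|X|^{-3})$, so it is integrable on each plane $X\cdot\mathbf n(z)=\text{const}$. These planes are invariant under translation by $X_0$. The integral of $k$ over each of them thus vanishes, and Fubini's theorem gives $I_z=0$.

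*Step 5. $I_{x_0}=\kappa$.* Let $b=|W(x_0)|$. By orthogonality, $|LX+jW(x_0)|^2=|LX|^2+j^2b^2$, so

$$I_{x_0}=\frac{4\pi}{\sqrt{\det L^TL}}\lim_{T\to\infty}\sum_j\mu_j\int_0^Tt^2(t^2+j^2b^2)^{3/2}dt .$$

With $Y=\sqrt{T^2+\lambda^2}$, we have

$$\int_0^Tt^2(t^2+\lambda^2)^{3/2}dt=\frac{TY^5}6-\frac{\lambda^2TY^3}{24}-\frac{\lambda^4TY}{16}-\frac{\lambda^6}{16}\log(T+Y)+\frac{\lambda^6}{16}\log\lambda .$$

For bounded $\lambda$, the first four terms add up to a polynomial of degree at most six in $\lambda$, with coefficients depending on $T$, plus $O(T^{-2})$. Only the last term survives the difference and the limit. It gives $\mu_*b^6/16$, which proves $I_{x_0}=\kappa$. ∎

## 4 Main Result

**Definition 1.** Fix vector fields $\phi_l\in\mathcal D(\omega)$, $l\ge1$, whose span is dense in $\mathcal D(\omega)$ for the $C^1$ norm, scaled so that $\|\phi_l\|_{C^l}\le2^{-l}$. *Random actuators* are the forces

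$$\mathbf f_i=\sum_{l\ge1}g_{il}\,\phi_l,\qquad i=1,\dots,N,$$

where the $g_{il}$ are independent standard Gaussian variables.

Almost surely these series converge in every $C^k$. For $0<r\le r_0$, we measure the distance between two sets of data by

$$\delta_r(\alpha_1,\alpha_2)=\sup_{|c|\le r}|P_{\alpha_1}(c)-P_{\alpha_2}(c)| .$$

**Theorem 1 (Main Result).** *Almost surely, six random actuators have the following properties.*

1. *For almost every $x_0\in\Omega$ there are unit vectors $c,e\in\mathbb R^6$ and a number $\kappa>0$, independent of $\alpha$, such that for all $\alpha\in\mathcal A$*

$$\alpha(x_0)=2-\frac1{\kappa h^{27}}\sum_{j=0}^7\mu_j\,P_\alpha\big(h^7(c+jhe)\big)+O(h^\gamma)\qquad\text{as }h\to0^+ .$$

2. *If $\alpha_1,\alpha_2\in\mathcal A$ and $P_{\alpha_1}=P_{\alpha_2}$ near $0$, then $\alpha_1=\alpha_2$ in $\bar\Omega$.*

3. *For every compact $K\subset\Omega$ and every $r\in(0,r_0]$ there is $C$ such that*

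$$\max_K|\alpha_1-\alpha_2|\le C\,\delta_r(\alpha_1,\alpha_2)^\beta\qquad\text{for all }\alpha_1,\alpha_2\in\mathcal A .$$

*The exponent $\beta>0$ depends only on $\gamma$. The constant $C$ depends on $\Omega,K,r,\gamma,\Lambda$ and the actuators.*

The two exponents are not assumed to agree near $\partial\Omega$ or in $\omega$. The next theorem shows that six cannot be replaced by five in assertion 3.

**Theorem 2.** *Let $U\subset\Omega$ be open, and suppose that $D\mathbf v_{\mathbf f_1},\dots,D\mathbf v_{\mathbf f_N}$ are linearly independent at some point of $U$. Then there are $r\in(0,r_0]$, $C>0$ and smooth exponents $\alpha_m^\pm\in\mathcal A$, equal to $2$ outside a fixed compact subset of $U$, such that for all integers $m\ge1$*

$$\|\alpha_m^+-\alpha_m^-\|_\infty\ge C^{-1}m^{-N\gamma/3},\qquad\delta_r(\alpha_m^+,\alpha_m^-)\le C\,2^{-m}.$$

*For $N\le5$ random actuators, the hypothesis holds almost surely for every nonempty open $U$.*

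For this $r$ and all smaller ones, no modulus of stability can therefore be better than a multiple of $|\log\delta|^{-N\gamma/3}$.

The proofs require two more propositions. The first is a Runge-type result, proved by the usual duality argument. Let $\mathcal W_\omega$ be the span of the flows $\mathbf v_{\phi_l}$.

**Proposition 3.** *Let $F\subset\bar\Omega$ be finite and $\mathbf z\in\mathcal W$. Some $\mathbf v\in\mathcal W_\omega$ has the same derivatives of order at most two as $\mathbf z$ at each point of $F$.*

*Proof.* Let $\ell$ be a linear combination of such derivatives that vanishes on $\mathcal W_\omega$. It suffices to prove $\ell(\mathbf z)=0$. For $\mathbf f\in C^\infty(\bar\Omega)$, put $\Phi(\mathbf f)=\ell(\mathbf v_{\mathbf f})$. By Lemma 1 and the embedding $W^{3,4}\subset C^2$,

$$|\Phi(\mathbf f)|\le C\|\mathbf f\|_{1,4}.$$

Thus $\Phi$ defines a distribution in $\Omega$ that vanishes in $\omega$.

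The functional $\Phi$ vanishes on gradients. Also $\Phi(\Delta\operatorname{curl}\psi)=-2\ell(\operatorname{curl}\psi)=0$ for $\psi\in\mathcal D(\Omega\setminus F)$. In $\Omega\setminus F$ we therefore have $\operatorname{div}\Phi=0$ and $\Delta\operatorname{curl}\Phi=0$, whence $\Delta^2\Phi=0$. So $\Phi$ is analytic in this connected set, and it vanishes there.

If $\mathbf f\in C^\infty(\bar\Omega)$ vanishes in a neighbourhood of $F$, it is an $L^2$ limit of test functions vanishing in the same neighbourhood. The local estimate of Lemma 1 gives $\Phi(\mathbf f)=0$. If $\mathbf f$ vanishes only on $F$, cutting it off in balls of radius $\rho$ about $F$ changes it by $O(\rho^{3/4})$ in $W^{1,4}$, so again $\Phi(\mathbf f)=0$. Finally, every smooth $\mathbf f$ agrees on $F$ with a gradient. Hence $\Phi=0$, and $\ell(\mathbf z)=\Phi(-\operatorname{div}D\mathbf z)=0$. ∎

Any divergence free polynomial field agrees, near a given interior point, with an element of $\mathcal W$ of arbitrarily small support: it suffices to cut off a vector potential. In particular, Proposition 3 shows that $D\mathbf v_{\mathbf f_i}(x)$ is a nondegenerate Gaussian vector in $\mathbb S$ for each $x\in\Omega$.

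Now let $N=6$, and define $M(x):\mathbb R^6\to\mathbb S$ by $M(x)c=D\mathbf v_c(x)$. For $0<\sigma\le1$, we call $x_0\in\Omega$ *$\sigma$-good* if

$$|M(x_0)^T\xi|\ge\sigma|\xi|\qquad\text{for all }\xi\in\mathbb S\tag{8}$$

and $E=D\mathbf v_c$ satisfies A1 and A2, where $c$ is a unit vector spanning $\ker M(x_0)$. These conditions are closed. Let $\sigma(x_0)$ be the largest such $\sigma$, or $0$ if there is none. It is upper semicontinuous, hence measurable, as a function of $x_0$ and the actuators.

**Proposition 4.** *Almost surely, $\sigma(\cdot)^{-1/2}\in L^1_{\rm loc}(\Omega)$.*

*Proof.* Let $\mathcal E_H$ be the event that $\|D\mathbf v_c\|_{C^2}\le H$ for all unit vectors $c$. Its probability tends to one as $H\to\infty$. By Fubini's theorem, it suffices to prove, for every compact $K\subset\Omega$, that

$$\mathbb P\big(\mathcal E_H\cap\{\sigma(x_0)<\sigma\}\big)\le C(K,H)\,\sigma\qquad(x_0\in K,\ 0<\sigma\le1).\tag{9}$$

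We use a quantitative form of Bulinskaya's covering argument (see [2]).

*Step 1. Condition (8).* For a unit $\xi\in\mathbb S$, the six components of $M(x_0)^T\xi$ are independent Gaussian variables with variance bounded below. Take a $\sigma$-net of at most $C\sigma^{-4}$ points on the unit sphere of $\mathbb S$. If (8) fails on $\mathcal E_H$, then $|M(x_0)^T\xi|\le C\sigma$ at a point of the net. This has probability at most $C\sigma^{-4}\sigma^6$.

*Step 2. The law of $\mathbf v_c$.* Write $\mathbf v_{\mathbf f_i}=\mathbf v_i'+\mathbf v_i''$, where $\mathbf v_i'$ is the conditional expectation of $\mathbf v_{\mathbf f_i}$ given $D\mathbf v_{\mathbf f_i}(x_0)$. It is the same linear function of this matrix for each $i$. The fields $\mathbf v_i''$ are centred Gaussian, independent, identically distributed, and independent of $M(x_0)$.

Choose a unit vector $c\in\ker M(x_0)$ as a measurable function of $M(x_0)$. Then $\sum c_i\mathbf v_i'=0$, and $\mathbf v_c=\sum c_i\mathbf v_i''$ has the law of $\mathbf v_1''$. This is the law of $\mathbf v_{\mathbf f_1}$ conditioned on $D\mathbf v_{\mathbf f_1}(x_0)=0$.

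*Step 3. Four nondegenerate families.* Fix $t_0\in(0,1]$ so small that $3t_0\le\operatorname{dist}(K,\partial\Omega)$ and normal coordinates are valid for $d\le t_0$. For $E=D\mathbf v$, $\mathbf v\in\mathcal W$, define

$$
\begin{aligned}
G_1&=E(x),&&d(x)\ge t_0,\ |x-x_0|\ge t_0,\\
G_2&=\int_0^1\partial_\theta E(x_0+\lambda t\theta)\,d\lambda,&&|\theta|=1,\ 0\le t\le t_0,\\
G_3&=\Pi_xE(x+t\mathbf n)+(I-\Pi_x)\int_0^1\partial_{\mathbf n}E(x+\lambda t\mathbf n)\,d\lambda,&&x\in\partial\Omega,\ 0\le t\le t_0,\\
G_4&=\big(E(x),\Pi_x\partial_\theta E(x)\big),&&x\in\partial\Omega,\ \theta\text{ unit tangent}.
\end{aligned}
$$

Each family has a compact three-dimensional set of parameters. The first three take values in $\mathbb S$, and the last in the four-dimensional space $\mathbb S_x^2$. For $t>0$,

$$G_2=\frac{E(x_0+t\theta)-E(x_0)}t,\qquad G_3=\Big(\Pi_x+\frac{I-\Pi_x}t\Big)E(x+t\mathbf n).\tag{10}$$

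We claim that $\mathbf v\mapsto(E(x_0),G_i)$ is onto on $\mathcal W_\omega$, for every value of the parameters. By Proposition 3, it is enough to check this on $\mathcal W$. For $G_1$, and for $G_2,G_3$ with $t>0$, use linear fields localized at two distinct interior points. For $G_3$ with $t=0$ and for $G_4$, use Lemma 3 and a linear field localized at $x_0$. For $G_2$ with $t=0$, take coordinates in which $x_0=0$ and $\theta=(0,0,1)$. Given $\xi\in\mathbb S$, the quadratic field

$$\int_0^{x_3}\xi\,(x_1,x_2,\lambda)^T\,d\lambda-\tfrac12\big(\xi_{31}x_1^2,\ \xi_{32}x_2^2,\ 0\big)^T$$

is divergence free and has $E(0)=0$, $\partial_3E(0)=\xi$. Adding linear fields proves the claim.

The covariance of $(E(x_0),G_i)$ for $\mathbf v=\mathbf v_{\mathbf f_1}$ is thus positive definite. By continuity and compactness, it is uniformly so in $x_0\in K$ and in the parameters. By Step 2, for $\mathbf v=\mathbf v_c$ the vector $G_i$ is Gaussian, and its covariance is a Schur complement of this matrix. Hence it has a uniformly bounded density on its target space.

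*Step 4. Conclusion.* On $\mathcal E_H$, each $G_i$ is Lipschitz in its parameters, with constant $C(K,H)$. Take a $\sigma$-net of at most $C\sigma^{-3}$ parameter values. Since each target has dimension at least four,

$$\mathbb P\big(\mathcal E_H\cap\{\min|G_i|<\sigma\}\big)\le C\sigma^{-3}\sigma^4 .$$

If all the $|G_i|$ are everywhere at least $\sigma$, then $G_4$ gives A2. Moreover $G_1$, (10) and $E(x_0)=0$ give A1 with $\sigma/C$ in place of $\sigma$. Together with Step 1, this proves (9). ∎

*Proof of Theorem 1.* Fix actuators for which Proposition 4 holds. Let $x_0$ lie in a compact set $K'\subset\Omega$, and assume $\sigma=\sigma(x_0)>0$, which is true almost everywhere. Let $c$ be a unit vector in $\ker M(x_0)$, and put $E=D\mathbf v_c$.

Since $\dim\mathbb S=5>3$, some unit $\xi\in\mathbb S$ is orthogonal to the range of $\nabla E(x_0)$. By (8), there is a unit vector $e$ with $M(x_0)e=b\xi$ and $b\ge\sigma$. Proposition 2 applies with $W=D\mathbf v_e$, and (4) gives $\kappa\ge C^{-1}\sigma^6$.

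Apply the weights $\mu_j$ to (2) at the points $\varepsilon(c+jhe)$, where $0<h\le1$ and $0<\varepsilon\le r/8$. The quadratic term disappears, and (5) yields

$$\Big|\alpha(x_0)-2+\frac1{\kappa\,\varepsilon^3h^6}\sum_j\mu_jP_\alpha\big(\varepsilon(c+jhe)\big)\Big|\le C\sigma^{-22}\big(h^\gamma+\varepsilon h^{-6}\big).\tag{11}$$

The choice $\varepsilon=h^7$ proves assertion 1. Assertion 2 follows because the exponents are continuous.

For assertion 3, put $\delta=\delta_r(\alpha_1,\alpha_2)$. By assertion 2 and the boundedness of $\mathcal A$, we may assume that $\delta$ is positive and small. Subtracting (11) for the two exponents gives

$$|(\alpha_1-\alpha_2)(x_0)|\le C\sigma(x_0)^{-22}\big(h^\gamma+h^{-6}(\varepsilon+\varepsilon^{-3}\delta)\big).$$

With $\varepsilon=\delta^{1/4}$ and $h=\varepsilon^{1/(6+\gamma)}$, this becomes

$$|(\alpha_1-\alpha_2)(x_0)|\le C\sigma(x_0)^{-22}\delta^{\beta_0},\qquad\beta_0=\frac{\gamma}{24+4\gamma}.$$

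Take for $K'$ a compact neighbourhood of $K$. Since $\sigma(\cdot)^{-1/2}$ is integrable on $K'$, each ball $B(x,t)$ with $x\in K$ and $t$ small contains a point $x_0$ with $\sigma(x_0)\ge C^{-1}t^6$. Therefore

$$|(\alpha_1-\alpha_2)(x)|\le C\big(t^\gamma+t^{-132}\delta^{\beta_0}\big).$$

Taking $t=\delta^{\beta_0/(132+\gamma)}$ proves assertion 3 with $\beta=\gamma\beta_0/(132+\gamma)$. ∎

*Proof of Theorem 2.* Choose a closed ball $Q\subset U$ on which $|D\mathbf v_c|$ has a positive lower bound, uniformly for $c$ in the unit sphere $S^{N-1}$. Consider exponents $2+a\in\mathcal A$ with $a$ supported in $Q$. For the control $\varepsilon\mathbf u_c$, write $\mathbf y=\varepsilon\mathbf z$ and $\mathbf z=\mathbf v_c+\mathbf w$. Then (3) becomes

$$\mathbf w=\mathcal T\Big(\varepsilon\,\mathbf z\otimes\mathbf z-\big[(1+\varepsilon\sqrt{D\mathbf z:D\mathbf z}\,)^a-1\big]D\mathbf z\Big),\tag{12}$$

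where the square bracket is zero outside $Q$.

We now allow complex values, extending the products bilinearly. Suppose that $|\varepsilon|$, $\|\mathbf w\|_{C^{1,\gamma}}$ and $\operatorname{dist}(c,S^{N-1})$ are less than a small $\rho$. Then $\operatorname{Re}(D\mathbf z:D\mathbf z)$ has a positive lower bound on $Q$. With principal branches, the square bracket is a holomorphic function of $(\varepsilon,c,\mathbf w)$ with values in the Banach algebra $C^{0,\gamma}(Q)$. It vanishes on $\partial Q$, so it extends by zero to $C^{0,\gamma}(\bar\Omega)$. Hence the right-hand side of (12) is holomorphic and has norm at most $C|\varepsilon|$, uniformly in $a$.

By Cauchy's estimate, there is $r>0$ such that this map is a contraction of $\{\|\mathbf w\|_{C^{1,\gamma}}\le\rho/2\}$ for $|\varepsilon|<2r$. Its fixed point is holomorphic in $(\varepsilon,c)$ and continuous in $a$. If $r$ is small, then for $0<\varepsilon\le r$ and $c\in S^{N-1}$ the field $\varepsilon\mathbf z$ is the solution of Proposition 1. Thus

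$$P_{2+a}(\varepsilon c)=\varepsilon^2p_a(\varepsilon,c),\qquad p_a=(\mathbf u_c,\mathbf z).$$

The functions $p_a$ are holomorphic and uniformly bounded in a fixed complex neighbourhood of the $N$-dimensional set $[0,r]\times S^{N-1}$, and they are real for real arguments.

Cover this set by the images of $[-\frac12,\frac12]^N$ under finitely many real analytic charts, each of which extends holomorphically to map the unit polydisc into that neighbourhood. Let $J_m(a)\in\mathbb R^{n_m}$ list the Taylor coefficients of $p_a$, at the centres of the charts, whose degree in each variable is less than $m$. Then $n_m\le Cm^N$ and $J_m$ is continuous. By Cauchy's estimates,

$$J_m(a)=J_m(a')\quad\Longrightarrow\quad\delta_r(2+a,2+a')\le C2^{-m}.$$

Place $n_m+1$ disjoint balls of radius $t=C^{-1}m^{-N/3}$ in $Q$. On each, take a rescaled copy $\psi_i$ of a fixed smooth bump, of height $\varepsilon_0t^\gamma$. If $\varepsilon_0$ is small, independently of $m$, then $a_b=\sum b_i\psi_i$ satisfies $2\pm a_b\in\mathcal A$ whenever $\max|b_i|=1$. The Borsuk–Ulam theorem on the boundary of the cube $[-1,1]^{n_m+1}$ gives such a $b$ with $J_m(a_b)=J_m(-a_b)$. The exponents $\alpha_m^\pm=2\pm a_b$ have the required properties.

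Finally, at most five independent nondegenerate Gaussian vectors in $\mathbb S$ are almost surely linearly independent. Applying this on a countable dense subset of $\Omega$ proves the last assertion. ∎

**Remark 1.** The stability is due to the lack of smoothness of $S$ at zero. For the Carreau law $(1+|\eta|^2)^{(\alpha-2)/2}\eta$, the small state exists by the same contraction, and the bracket in (12) becomes $(1+\varepsilon^2D\mathbf z:D\mathbf z)^{a/2}-1$. This is holomorphic without any lower bound on the strain rate. For that law, the instability of Theorem 2 therefore holds for every finite family of actuators, however large.

**Remark 2.** Theorem 2 concerns stability only. We do not know whether five generic actuators give uniqueness, or whether some special family of at most five, with strain rates linearly dependent at every point, gives Hölder stability. Stability up to the wall and the planar case are not treated here.
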